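# A short proof of two $H_2$ suboptimal containment control designs, with a corrected homogeneous bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the two design theorems of Gao, Jiao, Li and Hirche for $H_2$ suboptimal containment control by dynamic output feedback. The setting is theirs: linear agents, the usual orthogonality and normalization conditions, and a connected undirected follower graph with unit weights. Both designs are treated by one completion of squares, applied once to the whole network. The heterogeneous theorem is obtained in full. The cost bound of the homogeneous theorem is false as stated, already for one follower and two leaders. We prove that it holds as stated when the smallest eigenvalue $\lambda_1$ of the follower block of the Laplacian is at most one, and up to a factor $\lambda_1^2$ otherwise. We also determine exactly the graphs on which the stated bound is valid for all admissible agents, and prove it on each of them.

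**Index Terms.** Completion of squares, containment control, $H_2$ performance, multi-agent systems, separation principle.

## I. Introduction

In a network with several leaders, containment control asks the followers to approach the convex hull of the leaders while using only local information [2]. When the followers are disturbed, one also wants to limit the effect of the disturbances, and the $H_2$ norm is a standard measure of this effect.

For *homogeneous* networks without leaders, Jiao, Trentelman and Camlibel obtained guaranteed $H_2$ costs by state feedback [3] and by dynamic output feedback [4]. The latter result rests on a separation inequality [4, Lemma 3], a continuous-time counterpart of a result in [5]. The same inequality was later applied to *heterogeneous* networks [6] and to robust consensus [7].

For networks with several leaders, state feedback is treated in [8] and dynamic output feedback in [1]. The main results of [1] are two design theorems: Theorem 2 for homogeneous agents and Theorem 4 for heterogeneous agents.

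The only argument for these theorems that we know is that of [1], completed by [4]. It replaces the network by a family of auxiliary systems, compares their costs with the network cost, divides the tolerance among them, and applies the separation inequality to each. The proof of that inequality in [4] uses the primal and dual matrix-inequality characterizations of the $H_2$ norm to produce a further matrix. From this matrix it builds a Lyapunov certificate for the closed loop.

### A. Contribution and Structure

The contributions are the following.

1. We prove the separation inequality by differentiating one explicit nonnegative function (Lemma 1). No characterization of the $H_2$ norm and no further Lyapunov matrix is needed.
2. We obtain each design by a single application of this lemma (Theorems 1 and 3). There are no auxiliary systems, no division of the tolerance and no separate cases for the coupling gain.
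3. We show that the cost bound of [1, Theorem 2] cannot be proved as printed, because it is false on some admissible graphs. Theorem 2 identifies the graphs on which it is true and proves it on all of them. The other assertions of [1, Theorem 2] are proved on every admissible graph.

Several ingredients are borrowed. For $\mu=1$, the statement of Lemma 1 is essentially [4, Lemma 3], an inequality version of the classical optimal $H_2$ cost formula [9]. Completing a square along an adjoint trajectory is the standard duality argument of Kalman–Bucy filtering [10]; here it is applied to the controlled loop. Our rescaling of the observer state appears, one eigenvalue at a time, in [4], [7]. The regulator-equation coordinates come from [11], [1], and our existence proof for the Riccati inequality is one step of Kleinman's iteration [12]. No result of these papers is assumed below.

Section II proves the lemma. Sections III and IV treat homogeneous and heterogeneous networks. Section V gives a counterexample that can be checked by hand, and Section VI concludes.

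## II. Preliminaries

### A. Notation and Graph Theory

For real matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\|X\|^2=\langle X,X\rangle$. Inequalities between symmetric matrices refer to definiteness, and $\otimes$ is the Kronecker product. We use Lyapunov's theorem in its usual two forms. First, $A$ is Hurwitz if $A^\top P+PA<0$ for some $P>0$. Second, if $A$ is Hurwitz and $W>0$, then $A^\top P+PA=-W$ has a solution $P>0$.

Agents $1,\dots,M$ are followers and agents $M+1,\dots,N$ are leaders, where $1\le M<N$. Put $a_{ij}=1$ if agent $i$ receives information from agent $j\neq i$, and $a_{ij}=0$ otherwise. The subscripts $f$ and $l$ denote vectors stacked over the followers and over the leaders. The following assumption of [1] is in force throughout.

**Assumption 1.** The follower graph is undirected and connected. Leaders receive no information, and every leader is heard by some follower.

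The first $M$ rows of the Laplacian form a matrix $[L_1\ \ L_2]$ with $L_1\in\mathbb R^{M\times M}$ symmetric. If follower $i$ hears $b_i$ leaders, then

$$v^\top L_1v=\sum_{i<j\le M}a_{ij}(v_i-v_j)^2+\sum_{i\le M}b_iv_i^2. \tag{1}$$

Thus $L_1>0$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_M$. Its diagonal entries are positive integers, so $\lambda_M\ge1$.

Put $\Omega=-L_1^{-1}L_2$. Its rows sum to one, because those of the Laplacian sum to zero. Since $-L_1$ has nonnegative off-diagonal entries, $L_1^{-1}=\int_0^\infty e^{-L_1t}dt$ is entrywise nonnegative, and hence so is $\Omega$. The rows of $\Omega$ therefore define convex combinations of the leaders.

### B. An $H_2$ Bound for Linear Systems under Dynamic Output Feedback

Consider a plant in closed loop with an observer-based controller:

$$
\begin{aligned}
\dot x&=\bar Ax+\bar B\bar Fw+\bar Ed,\\
\dot w&=\bar Aw+\bar B\bar Fw+\bar G\big(\bar C_1(w-x)-\bar D_1d\big),\\
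z&=\bar C_2x+\bar D_2\bar Fw.
\end{aligned}\tag{2}
$$

Let $T(t)$ be its impulse response from $d$ to $z$. Write $A_F=\bar A+\bar B\bar F$ and $C_F=\bar C_2+\bar D_2\bar F$.

**Lemma 1.** *Assume $\bar D_1\bar E^\top=0$ and $\bar D_1\bar D_1^\top=I$. Let $\mu\ge1$, $\bar P>0$ and $\bar Q>0$ satisfy*

$$A_F^\top\bar P+\bar PA_F+C_F^\top C_F<0, \tag{3}$$

$$\bar A\bar Q+\bar Q\bar A^\top-\bar Q\bar C_1^\top\bar C_1\bar Q+\mu^{-1}\bar E\bar E^\top<0. \tag{4}$$

*Then (2) with $\bar G=-\bar Q\bar C_1^\top$ is internally stable, and*

$$\int_0^\infty\|T(t)\|^2dt\le\mu\left[\operatorname{tr}(\bar G^\top\bar P\bar G)+\operatorname{tr}(\bar C_2\bar Q\bar C_2^\top)\right].$$

*Proof.* We drop the bars. In the coordinates $(w,x-w)$ the system is block triangular, with diagonal blocks $A_F$ and $A+GC_1$. The first is Hurwitz by (3). The second is Hurwitz because (4) gives

$$(A+GC_1)Q+Q(A+GC_1)^\top=AQ+QA^\top-2GG^\top<0.$$

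For $d=0$, write the output as $z(t)=X(t)x(0)+Y(t)w(0)$, that is,

$$[X\ \ Y]=[C_2\ \ D_2F]\exp\left(t\begin{bmatrix}A&BF\\-GC_1&A_F+GC_1\end{bmatrix}\right).$$

Then $X(0)=C_2$, and

$$\dot X=XA-YGC_1,\qquad T=XE-YGD_1,\qquad X+Y=C_Fe^{A_Ft}.$$

The last identity holds because $x(0)=w(0)$ implies $x(t)=w(t)=e^{A_Ft}x(0)$. The assumptions on $D_1$ give $\|T\|^2=\|XE\|^2+\|YG\|^2$.

Put $Z=e^{A_Ft}G$. Using $C_1Q=-G^\top$, then (4), and finally $\mu\ge1$, we get

$$
\begin{aligned}
\tfrac{d}{dt}\operatorname{tr}(XQX^\top)
&=\operatorname{tr}\big(X(AQ+QA^\top)X^\top\big)+2\langle XG,YG\rangle\\
&\le\|XG\|^2+2\langle XG,YG\rangle-\mu^{-1}\|XE\|^2\\
&=\|(X+Y)G\|^2-\|YG\|^2-\mu^{-1}\|XE\|^2\\
&\le\|C_FZ\|^2-\mu^{-1}\|T\|^2.
\end{aligned}
$$

By (3), $\frac{d}{dt}\operatorname{tr}(Z^\top PZ)\le-\|C_FZ\|^2$. The nonnegative function

$$V=\operatorname{tr}(Z^\top PZ)+\operatorname{tr}(XQX^\top)$$

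therefore satisfies $\dot V\le-\mu^{-1}\|T\|^2$. Integration gives $\int_0^\infty\|T\|^2dt\le\mu V(0)$, which is the claim. ∎

## III. $H_2$ Suboptimal State Containment for Homogeneous Agents

This section recalls the homogeneous problem, proves the design theorem with a corrected constant, and then determines when the correction is unnecessary.

### A. Problem Formulation

The agents are

$$\dot x_i=Ax_i+Bu_i+Ed_i,\qquad y_i=C_1x_i+D_1d_i,\qquad z_i=C_2x_i+D_2u_i,$$

with $u_i=0$ and $d_i=0$ for the leaders. As in [1], $(A,B)$ is stabilizable, $(C_1,A)$ is detectable, and

$$D_1E^\top=0,\qquad D_2^\top C_2=0,\qquad D_1D_1^\top=I,\qquad D_2^\top D_2=I. \tag{5}$$

We call such agents *admissible*. Follower $i$ uses the protocol

$$
\begin{aligned}
\dot w_i&=Aw_i+BF\sum_{j=1}^M(L_1)_{ij}w_j+G\Big(C_1w_i-\sum_{j=1}^Na_{ij}(y_i-y_j)\Big),\\
u_i&=Fw_i.
\end{aligned}\tag{6}
$$

The performance output has components $\epsilon_i=\sum_ja_{ij}(z_i-z_j)$ for $i\le M$. In stacked form,

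$$\epsilon=(L_1\otimes I)\big(z_f-(\Omega\otimes I)z_l\big). \tag{7}$$

Let $T_{F,G}$ be the impulse response from the stacked disturbance $d$ to $\epsilon$. The cost is

$$J(F,G)=\int_0^\infty\|T_{F,G}(t)\|^2dt. \tag{8}$$

It does not depend on the choice of state coordinates.

**Definition 1.** The protocol achieves *state containment* if, for $d=0$ and all initial states, $x_f-(\Omega\otimes I)x_l\to0$ and $w_f\to0$.

**Problem 1.** Given $\gamma>0$, find $F$ and $G$ that achieve state containment with $J(F,G)<\gamma$.

### B. Protocol Design

For a coupling gain $0<c<2/\lambda_M^3$, put

$$\rho=\min\{2c\lambda_1-c^2\lambda_1^4,\ 2c\lambda_M-c^2\lambda_M^4\}>0.$$

The design of [1] uses the inequalities

$$A^\top P+PA-\rho PBB^\top P+\lambda_M^4C_2^\top C_2<0, \tag{9}$$

$$AQ+QA^\top-QC_1^\top C_1Q+\lambda_1^{-2}EE^\top<0, \tag{10}$$

and the number

$$\sigma=\operatorname{tr}(C_1QPQC_1^\top)+\lambda_M^4\operatorname{tr}(C_2QC_2^\top). \tag{11}$$

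Inequality (9) covers both cases of [1, Theorem 2]. Indeed, the second entry of the minimum minus the first equals $2c(\lambda_M-\lambda_1)(1-c/c^*)$, where

$$c^*=\frac{2}{(\lambda_1+\lambda_M)(\lambda_1^2+\lambda_M^2)}<\frac{2}{\lambda_M^3}$$

is the value that separates those cases.

**Theorem 1.** *Let the agents be admissible and let $0<c<2/\lambda_M^3$. Then (9) has a solution $P>0$. For any $P>0$ and $Q>0$ satisfying (9) and (10), the protocol (6) with $F=-cB^\top P$ and $G=-QC_1^\top$ achieves state containment, and*

$$J(F,G)\le\max\{1,\lambda_1^2\}\,M\sigma. \tag{12}$$

*In particular, if $\lambda_1\le1$, then for every $\gamma>0$,*

$$\sigma<\gamma/M\quad\Longrightarrow\quad J(F,G)<\gamma. \tag{13}$$

*Proof.* For existence, choose $K$ with $A+BK$ Hurwitz, and let $P>0$ solve

$$(A+BK)^\top P+P(A+BK)=-I-\lambda_M^4C_2^\top C_2-\rho^{-1}K^\top K.$$

The left side of (9) then equals $-I-\rho^{-1}(K+\rho B^\top P)^\top(K+\rho B^\top P)<0$.

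Now let $P,Q>0$ be any solutions of (9) and (10), and put

$$x=x_f-(\Omega\otimes I)x_l,\qquad w=(L_1^{-1}\otimes I)w_f.$$

The stacked input is $(L_1\otimes F)w$. The stacked relative measurement in (6) is $(L_1\otimes C_1)x+(L_1\otimes D_1)d$. Multiplying the stacked observer equation by $L_1^{-1}\otimes I$ shows that $(x,w)$ obeys (2), with $z=\epsilon$ and

$$\bar F=L_1\otimes F,\qquad\bar C_2=L_1\otimes C_2,\qquad\bar D_2=L_1\otimes D_2.$$

Every other barred matrix in (2) is $I_M\otimes$ the corresponding unbarred one.

Take $\bar P=I_M\otimes P$, $\bar Q=I_M\otimes Q$ and $\mu=\max\{1,\lambda_1^2\}$. Then (10) implies (4). By (5), the left side of (3) is

$$I_M\otimes(A^\top P+PA)-(2cL_1-c^2L_1^4)\otimes PBB^\top P+L_1^2\otimes C_2^\top C_2.$$

The function $2c\lambda-c^2\lambda^4$ is concave, so $2cL_1-c^2L_1^4\ge\rho I$. Also $L_1^2\le\lambda_M^4I$, since $\lambda_M\ge1$. Thus (9) implies (3). Lemma 1 gives $x,w\to0$ for $d=0$, which is state containment, and

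$$J(F,G)\le\mu\left[M\operatorname{tr}(G^\top PG)+\operatorname{tr}(L_1^2)\operatorname{tr}(C_2QC_2^\top)\right]\le\mu M\sigma.\qquad∎$$

**Remark 1.** Taking $v=(1,\dots,1)^\top$ in (1) shows that $\lambda_1\le1$ whenever there are at most $M$ edges from leaders to followers. This includes every network with one leader, and the network simulated in [1].

**Remark 2.** A small change in the design makes (13) valid on every graph satisfying Assumption 1: replace $\lambda_1^{-2}$ by $1$ in (10). The proof above then applies with $\mu=1$. Since $L_1^2\le\lambda_M^2I$, the displayed coefficient $\lambda_M^4$ in (9) and (11) may also be lowered to $\lambda_M^2$.

Theorem 2 of [1] asserts (13), with (10) unchanged, on every graph. The next theorem gives the exact range of that assertion. Let $\ell$ be the affine function that agrees with $\lambda^4$ at $\lambda_1$ and $\lambda_M$, taken to be constant if $\lambda_1=\lambda_M$. On $[\lambda_1,\lambda_M]$,

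$$\lambda^4\le\ell(\lambda)\le\lambda_M^4,\qquad 2c\lambda-c^2\ell(\lambda)\ge\rho. \tag{14}$$

The first inequality follows from convexity. The other two are affine in $\lambda$ and hold at the endpoints. The last is an equality when $c=c^*$. Define the graph constant

$$\kappa=\frac{\lambda_1^2}{M}\sum_{i=1}^M\frac{\lambda_i^4}{\ell(\lambda_i)}\le\lambda_1^2.$$

**Theorem 2.** *Fix a graph satisfying Assumption 1. The implication (13) holds for all admissible agents and all $c,P,Q,\gamma$ as in Theorem 1 if and only if $\kappa\le1$.*

*Proof.* Suppose $\kappa\le1$. By Theorem 1 we may assume $\lambda_1>1$. Repeat its proof with $\bar P=\Theta\otimes P$, where $\Theta=L_1^4\,\ell(L_1)^{-1}>0$. The left side of (3) becomes

$$\Theta\otimes(A^\top P+PA)-\Theta\big(2cL_1-c^2\ell(L_1)\big)\otimes PBB^\top P+L_1^2\otimes C_2^\top C_2.$$

By (14), $\Theta(2cL_1-c^2\ell(L_1))\ge\rho\Theta$ and $L_1^2\le L_1^4\le\lambda_M^4\Theta$. Hence (9) again implies (3), and Lemma 1 gives

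$$J(F,G)\le\lambda_1^2\operatorname{tr}(\Theta)\,\sigma=\kappa M\sigma\le M\sigma.$$

Conversely, suppose $\kappa>1$. Take $c=c^*$, $0<a<\rho/2$ and $g>\rho$, and consider the admissible scalar agents

$$A=a,\quad B=C_1=D_2=1,\quad C_2=0,\quad D_1=[0\ \ 1],\quad E=[e\ \ 0],$$

where $e^2=\lambda_1^2g(g-\rho)$. For $P=1$ and $Q=g$, the left sides of (9) and (10) are $2a-\rho<0$ and $g(2a-\rho)<0$. Moreover $\sigma=g^2$.

Eliminating $x$ from (2), we find that the transfer matrix from the first components of the $d_i$ to $\epsilon=-cL_1^2w$ is

$$-\frac{cge}{s+g-a}\,L_1^2\big((s-a)I+cL_1\big)^{-1}.$$

For $\alpha,\beta>0$, the squared $H_2$ norm of $1/((s+\alpha)(s+\beta))$ is $1/(2\alpha\beta(\alpha+\beta))$. Here $g>a$ and $c\lambda_i>\rho/2>a$, so an orthogonal diagonalization of $L_1$ gives

$$\frac{J(F,G)}{\sigma}\ge\sum_{i=1}^M\frac{c^2\lambda_i^4}{2c\lambda_i-2a}\cdot\frac{\lambda_1^2\,g(g-\rho)}{(g-a)(g+c\lambda_i-2a)}.$$

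Let $g\to\infty$ and $a\uparrow\rho/2$. Since $2c\lambda_i-\rho=c^2\ell(\lambda_i)$, the right side tends to $M\kappa>M$. Thus $J(F,G)>M\sigma$ for suitable $a$ and $g$, and any $\gamma$ strictly between these two numbers violates (13). ∎

**Remark 3.** For $M\le2$ we have $\kappa=\lambda_1^2$. On such graphs with $\lambda_1>1$, the preceding construction shows that the factor $\lambda_1^2$ in (12) cannot be reduced.

## IV. $H_2$ Suboptimal Output Containment for Heterogeneous Agents

This section proves the heterogeneous theorem of [1]. No restriction on the graph beyond Assumption 1 is needed.

### A. Problem Formulation

The leaders obey $\dot x_i=Sx_i$ and $z_i=Rx_i$, where the eigenvalues of $S$ lie on the imaginary axis. The followers are

$$\dot x_i=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_{1i}x_i+D_{1i}d_i,\qquad z_i=C_{2i}x_i+D_{2i}u_i.$$

As in [1], we assume that there are matrices $\Pi_i$ and $\Gamma_i$ with

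$$A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_{2i}\Pi_i+D_{2i}\Gamma_i=R. \tag{15}$$

Follower $i$ uses the protocol

$$
\begin{aligned}
\dot w_i&=A_iw_i+B_iu_i+G_i(C_{1i}w_i-y_i),\\
\dot v_i&=Sv_i+\sum_{j\le M}a_{ij}(v_j-v_i)+\sum_{j>M}a_{ij}(x_j-v_i),\\
u_i&=F_i(w_i-\Pi_iv_i)+\Gamma_iv_i.
\end{aligned}\tag{16}
$$

In this section, $A=\operatorname{blockdiag}(A_1,\dots,A_M)$, and likewise for the other matrices indexed by followers. The performance output and the cost are again (7) and (8).

**Definition 2.** The protocol achieves *output containment* if, for $d=0$ and all initial states, the three vectors $z_f-(\Omega\otimes I)z_l$, $\;w_f-x_f$ and $v_f-(\Omega\otimes I)x_l$ tend to zero.

**Problem 2.** Given $\gamma>0$, find gains $F_i$ and $G_i$ that achieve output containment with $J(F,G)<\gamma$.

### B. Protocol Design

The following is [1, Theorem 4], with the gains chosen in its proof. Two misplaced transposes in its first inequality have been corrected to agree with that proof.

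**Theorem 3.** *In the setting of Section IV-A, let $\gamma>0$ and let the matrices of each follower satisfy (5). Suppose that, for $i=1,\dots,M$, the matrices $P_i>0$ and $Q_i>0$ satisfy*

$$A_i^\top P_i+P_iA_i-P_iB_iB_i^\top P_i+C_{2i}^\top C_{2i}<0, \tag{17}$$

$$A_iQ_i+Q_iA_i^\top-Q_iC_{1i}^\top C_{1i}Q_i+E_iE_i^\top<0, \tag{18}$$

$$\sigma_i:=\operatorname{tr}(C_{1i}Q_iP_iQ_iC_{1i}^\top)+\operatorname{tr}(C_{2i}Q_iC_{2i}^\top)<\frac{\gamma}{M\lambda_M^2}.$$

*Then the protocol (16) with $F_i=-B_i^\top P_i$ and $G_i=-Q_iC_{1i}^\top$ achieves output containment, and $J(F,G)<\gamma$.*

*Proof.* Put

$$\nu=v_f-(\Omega\otimes I)x_l,\qquad x=x_f-\Pi v_f,\qquad w=w_f-\Pi v_f.$$

By (16), $\dot v_f=(I_M\otimes S)v_f-(L_1\otimes I)\nu$ and $u=Fw+\Gamma v_f$. Using (15), we obtain

$$
\begin{aligned}
\dot\nu&=(I_M\otimes S-L_1\otimes I)\nu,\\
\dot x&=Ax+BFw+Ed+\Pi(L_1\otimes I)\nu,\\
\dot w&=Aw+BFw+G\big(C_1(w-x)-D_1d\big)+\Pi(L_1\otimes I)\nu,\\
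z_f-(\Omega\otimes I)z_l&=C_2x+D_2Fw+(I_M\otimes R)\nu.
\end{aligned}
$$

This is the loop (2) with the unbarred matrices, driven by the autonomous signal $\nu$. The $\nu$-system is stable, since its eigenvalues have real parts $-\lambda_i$.

By (5) and $F=-B^\top P$, the inequalities (17) and (18) are the diagonal blocks of (3) and (4) with $\mu=1$. By Lemma 1 the loop is stable, and hence so is the cascade. For $d=0$ we therefore have $\nu,x,w\to0$, which gives output containment.

The disturbance does not excite $\nu$. Hence $T_{F,G}=(L_1\otimes I)T$ by (7), and Lemma 1 yields

$$J(F,G)\le\lambda_M^2\int_0^\infty\|T\|^2dt\le\lambda_M^2\sum_{i=1}^M\sigma_i<\gamma.\qquad∎$$

## V. An Example

We give a counterexample to the cost bound of [1, Theorem 2], computed directly from the protocol. Let one follower hear two leaders, so that $M=1$ and $\lambda_1=\lambda_M=2$. Take the admissible agents

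$$A=0,\quad B=C_1=1,\quad E=[5\ \ 0],\quad D_1=[0\ \ 1],\quad C_2=\begin{bmatrix}1/4\\0\end{bmatrix},\quad D_2=\begin{bmatrix}0\\1\end{bmatrix}.$$

Choose $c=1/8$, so that $\rho=1/4$, and let $P=4$, $Q=3$ and $\gamma=40$. The left sides of (9) and (10) are $-3$ and $-11/4$, and $\sigma=36+3=39<\gamma$. All hypotheses of [1, Theorem 2] hold.

The gains are $F=-1/2$ and $G=-3$. With the leaders at the origin and $d_1=(\delta_1,\delta_2)^\top$, the network is

$$\dot x_1=-\tfrac12w_1+5\delta_1,\qquad\dot w_1=6x_1-4w_1+6\delta_2,\qquad\epsilon=\begin{bmatrix}x_1/2\\-w_1\end{bmatrix}.$$

The impulse responses from $\delta_1$ and $\delta_2$ to $w_1$ are $15(e^{-t}-e^{-3t})$ and $9e^{-3t}-3e^{-t}$. Their squares integrate to $75/2$ and $9/2$. Therefore

$$J(F,G)\ge42>40=\gamma.$$

The gap in [1] lies in equation (18) of that paper, which compares the network with the auxiliary systems. In the coordinates of Theorem 1, the mode belonging to $\lambda_i$ has disturbance matrix $E$ and output $\lambda_iC_2x+\lambda_i^2D_2Fw$. The auxiliary system has disturbance matrix $E/\lambda_1$ and output $\lambda_i^2C_2x+\lambda_i^2D_2Fw$, with the same measurement noise. The comparison takes their costs to differ by the factor $(\lambda_i/\lambda_1)^2$, which is not so in general.

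## VI. Conclusion

After a change of variables, each of the two networks reduces to a single observer-based loop, whose cost is bounded by one completion of squares. This proves the heterogeneous design theorem of [1] in full. For the homogeneous design, it proves containment on every graph satisfying Assumption 1, and the stated cost bound whenever $\kappa\le1$, in particular whenever $\lambda_1\le1$. On every other such graph, the stated bound fails for some admissible agents. It is restored by the factor $\lambda_1^2$, or by using the unscaled filter inequality.
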